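# THE EXACT LARGE DEVIATION RATE OF THE BEST BROWNIAN BRIDGE APPROXIMATION TO THE WEIGHTED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ be the uniform empirical process and let $w$ be a symmetric weight such that $w(t)$ and $t/w(t)$ are nondecreasing on $(0,1/2]$. For each fixed $z>0$ we find the fastest exponential rate in $n$ at which $P(\sup|\alpha_n-B_n|/w>z\sqrt n)$ can decay, over all couplings of $\alpha_n$ with Brownian bridges $B_n$. It is the rate allowed by the worst one-dimensional marginal, and one sequence of couplings attains it for all such $w$ and $z$. For $w\equiv1$ the rate is $2z(1+z)$. This value can be achieved for every countable Donsker class of $[0,1]$-valued functions, while the dyadic construction misses it for large $z$. For weighted Lipschitz functionals $T$ such that $T(B)$ has a Gaussian-type tail, we obtain the best possible uniform comparison of the large deviations of $T(\alpha_n)$ and $T(B)$.

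*AMS subject classifications.* Primary 60F10, 60F17; secondary 62G30.

*Key words and phrases.* Large deviations, weighted empirical process, strong approximation, Strassen's theorem, Kullback–Leibler information, Groeneboom–Shorack weight.

## 1. Introduction and summary.

Write $F_n$ for the empirical distribution function of independent uniform $(0,1)$ variables $U_1,\dots,U_n$. Put $\alpha_n(t)=\sqrt n(F_n(t)-t)$, and let $B$ be a Brownian bridge. For a positive weight $w$ set $\|f\|_w=\sup_{0<t<1}|f(t)|/w(t)$.

Inglot and Ledwina (1993) studied functionals $T$ such that

$$|T(f)-T(g)|\le\|f-g\|_w \tag{1.1}$$

and, for some $a>0$,

$$\log P(T(B)\ge r)=-\frac a2r^2(1+o(1))\quad\text{as }r\to\infty. \tag{1.2}$$

The Anderson–Darling statistic and the statistic of Groeneboom and Shorack (1981) are their main examples. Their method is to couple $\alpha_n$ with a bridge $B_n$ and to use

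$$P(T(\alpha_n)\ge x\sqrt n)\le P(T(B)\ge(x-z)\sqrt n)+P(\|\alpha_n-B_n\|_w>z\sqrt n), \tag{1.3}$$

together with the same inequality with $\alpha_n$ and $B$ interchanged. This identifies the moderate deviations of $T(\alpha_n)$. For fixed $x$ it leaves a gap between the upper and lower exponents, as they point out. The gap is governed by the exponential rate of the last term in (1.3). We ask what the best possible rate of this term is, and hence how much of the gap is unavoidable.

The coupling of Komlós, Major and Tusnády (KMT) (1975) satisfies

$$P\Big(\sqrt n\sup_t|\alpha_n(t)-B_n(t)|>C\log n+r\Big)\le Le^{-lr}, \tag{1.4}$$

and Bretagnolle and Massart (1989) obtained $C=12$, $L=2$, $l=1/6$. So the rate $z/6$ is available for $w\equiv1$. For logarithmic weights no heavier than that of Groeneboom and Shorack, inequality (4.13) of Inglot and Ledwina (1993) gives a positive rate. Weighted and local approximations are due to Csörgő, Csörgő, Horváth and Mason (1986) and Mason and van Zwet (1987). Carter and Pollard (2004) analysed the coupling of a single symmetric binomial far into its tails. We know of no weight for which the best rate for the whole process has been determined.

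A single coordinate already restricts the rate, since $nF_n(t)$ is binomial and $B_n(t)$ is normal. Our main result, Theorem 2.1, says that there is no other restriction when $w$ satisfies Conditions 1 and 2 below. The result concerns logarithmic asymptotics for fixed $z$. The coupling comes from an existence theorem, and we make no claim about its errors of order $\log n$ in (1.4).

The results are stated in Section 2. Section 3 contains the main new tool, a sharp two-sided comparison between the largest mean of a random variable over a Kullback–Leibler ball and its standard deviation. In Section 4 this comparison is turned into a coupling by means of Strassen's (1965) theorem. The idea of combining that theorem with large deviation estimates to find a coupling exponent is not ours: Yu (2023) used it for product measures with additive costs. The proofs are completed in Section 5.

## 2. The best rate and large deviations of Lipschitz functionals.

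Let $\mathscr W$ be the class of functions $w:(0,1)\to(0,\infty)$ satisfying the following conditions.

CONDITION 1. $w(t)=w(1-t)$.

CONDITION 2. $w(t)$ and $t/w(t)$ are nondecreasing on $(0,1/2]$.

Such functions are continuous. We put $w(0)=w(1)=0$ and

$$\theta=\liminf_{t\to0+}w(t)\log(1/t)\in[0,\infty].$$

REMARK 2.1. If $h(s)$ and $s/h(s)$ are positive and nondecreasing on $(0,1/4]$, then $h(t(1-t))$ belongs to $\mathscr W$. Examples are $w\equiv1$ and the Groeneboom–Shorack weight

$$w_{\rm GS}(t)=1\Big/\log\frac1{t(1-t)}.$$

For $0<t<1$, $0\le p\le1$ and $y>0$ define

$$v(t)=t(1-t),\qquad k(p,t)=p\log\frac pt+(1-p)\log\frac{1-p}{1-t},$$

$$u(t,y)=\max\{u\in[0,1-t]:k(t+u,t)\le y\},\qquad\gamma(t,y)=\sqrt{2yv(t)}.$$

Thus $u$ and $\gamma$ are the upper deviations of $F_n(t)-t$ and of $B(t)/\sqrt n$ that correspond to the exponent $y$. Set $d(t,y)=u(t,y)-\gamma(t,y)$ and

$$\Delta_w(y)=\sup_{0<t<1}\frac{|d(t,y)|}{w(t)},\qquad\kappa_w(z)=\inf\{y>0:\Delta_w(y)>z\}. \tag{2.1}$$

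Since $|d(1/2,y)|\to\infty$ as $y\to\infty$, $\kappa_w(z)$ is finite. A *sequence of couplings* is a choice, for every $n$, of a joint law of $(U_1,\dots,U_n)$ and a Brownian bridge $B_n$.

THEOREM 2.1. (i) *For every sequence of couplings, every $w\in\mathscr W$ and every $z>0$,*

$$\liminf_{n\to\infty}n^{-1}\log P(\|\alpha_n-B_n\|_w>z\sqrt n)\ge-\kappa_w(z).$$

(ii) *There is one sequence of couplings such that, for all $w\in\mathscr W$ and all $z>0$,*

$$\lim_{n\to\infty}n^{-1}\log P(\|\alpha_n-B_n\|_w>z\sqrt n)=-\kappa_w(z).$$

(iii) *For $w\in\mathscr W$ and $z>0$, $\kappa_w(z)>0$ if and only if $\theta>0$.*

The condition $\theta>0$ is the one under which Groeneboom and Shorack (1981) found nondegenerate large deviations for $\|\alpha_n\|_w$ itself. Next we evaluate the rate for the two weights of Remark 2.1.

THEOREM 2.2. (i) *For $w\equiv1$ and all $y,z>0$,*

$$\Delta_w(y)=\tfrac12\big(\sqrt{1+2y}-1\big),\qquad\kappa_w(z)=2z(1+z).$$

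(ii) *For $w=w_{\rm GS}$ and all sufficiently small $z>0$,*

$$\kappa_w(z)=\inf_{0<t\le1/2}\frac{(t+zw(t))^2}{2t(1-t)}. \tag{2.2}$$

*For this weight, $\Delta_w(y)\sim\frac y2\log(1/y)$ as $y\to0$, $\kappa_w(z)\sim2z/\log(1/z)$ as $z\to0$, and $\kappa_w(z)=z-\log2+o(1)$ as $z\to\infty$.*

REMARK 2.2. The rate in (i) and in (2.2) is the cost of the event that $t+B(t)/\sqrt n$ falls below $-zw(t)$, where $F_n$ cannot follow it. For $w_{\rm GS}$ and large $z$, it is cheaper to put half of the sample very close to an endpoint. Part (i) also shows that no coupling satisfies (1.4) with $l>2$.

A coupling different from that of KMT is needed in Theorem 2.1(ii).

PROPOSITION 2.1. *For the dyadic KMT coupling, as $z\to\infty$,*

$$\liminf_{n\to\infty}n^{-1}\log P\Big(\sup_t|\alpha_n(t)-B_n(t)|>z\sqrt n\Big)\ge-2z^2-O(\log z).$$

We now return to the functionals of Section 1.

COROLLARY 2.1. *Let $w\in\mathscr W$ with $\theta>0$, let $T$ be a measurable functional satisfying* (1.1) *and* (1.2), *and let $x,y>0$. Then*

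$$x>\sqrt{2y/a}+\Delta_w(y)\quad\text{implies}\quad\limsup_{n\to\infty}n^{-1}\log P(T(\alpha_n)\ge x\sqrt n)\le-y, \tag{2.3}$$

$$x<\sqrt{2y/a}-\Delta_w(y)\quad\text{implies}\quad\liminf_{n\to\infty}n^{-1}\log P(T(\alpha_n)\ge x\sqrt n)\ge-y. \tag{2.4}$$

*For each $y$, $\Delta_w(y)$ is the smallest nonnegative number for which both implications hold for all such $T$, $a$ and $x$.*

REMARK 2.3. For $w_{\rm GS}$ and $x\to0$, the corollary places both limits within $(a^2/2+o(1))x^3\log(1/x)$ of $-ax^2/2$. Inequality (5.1) of Inglot and Ledwina (1993), with $l=1/6$, has $192e\,a^2$ in place of $a^2/2$. The optimality in the corollary refers to the whole class of functionals, not to each $T$.

The unweighted rate does not depend on the order structure of the line.

THEOREM 2.3. *Let $\mu$ be a probability measure and let $\mathscr F$ be a countable $\mu$-Donsker class of measurable functions with values in $[0,1]$. The empirical processes $\nu_n=\sqrt n(\mu_n-\mu)$ can be coupled with $\mu$-Brownian bridges $G_n$ so that, for all $z>0$,*

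$$\limsup_{n\to\infty}n^{-1}\log P\Big(\sup_{f\in\mathscr F}|\nu_nf-G_nf|>z\sqrt n\Big)\le-2z(1+z).$$

*If $\{\mu(A):1_A\in\mathscr F\}$ is dense in $[0,1]$, then for every sequence of couplings the corresponding lower limit is at least $-2z(1+z)$.*

REMARK 2.4. Take for $\mathscr F$ the indicators of lower orthants with rational corners. Then $2z(1+z)$ is the best rate for the empirical distribution function in every dimension, provided one marginal of $\mu$ is continuous.

## 3. Inequalities for the binomial gap and for entropy balls.

We begin with elementary properties of $\Delta_w$. Taylor's formula gives, whenever $0\le t+u\le1$,

$$k(t+u,t)=u^2\int_0^1\frac{1-r}{v(t+ru)}\,dr. \tag{3.1}$$

Since $k(\cdot,t)$ is the Cramér transform of a Bernoulli law,

$$t+u(t,y)\le\beta^{-1}\{y+\log(1-t+te^\beta)\},\qquad\beta>0. \tag{3.2}$$

With $H(p)\in[0,\log2]$ denoting the binary entropy, we also have

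$$k(p,t)=p\log\frac1t+(1-p)\log\frac1{1-t}-H(p). \tag{3.3}$$

For $t\le1/2$ write $d^-(t,y)=-d(1-t,y)=\gamma(t,y)-u(1-t,y)$.

LEMMA 3.1. *Let $w\in\mathscr W$. Then $d^->0$ and*

$$\Delta_w(y)=\sup_{0<t\le1/2}\max\{d(t,y),d^-(t,y)\}/w(t). \tag{3.4}$$

*If $\theta=0$, then $\Delta_w\equiv\infty$. If $\theta>0$, then $\Delta_w$ is finite and strictly increasing, $\Delta_w(y)\ge y/\theta$, and $\Delta_w(0+)=0$.*

PROOF. Let $t\le1/2$. By (3.1), $k(t-u,t)/u^2$ increases in $u\in(0,t]$ and exceeds $1/(2v(t))$. Hence $d^-(t,y)/\sqrt y$ is positive and nondecreasing in $y$. Also $k(t+u,t)\le k(t-u,t)$ for $u\le t$. So $u(t,y)\ge u(1-t,y)$, that is, $-d\le d^-$. This proves (3.4).

By (3.3), $u(t,y)\log(1/t)\to y$ as $t\to0$, whereas $\gamma(t,y)\log(1/t)\to0$. So the upper limit at $0$ of the ratio in (3.4) is $y/\theta$. This settles the case $\theta=0$. For $\theta>0$ it shows that $y/\theta\le\Delta_w(y)<\infty$.

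Assume $\theta>0$ and $y'>y$. If $\Delta_w(y)=y/\theta$, then $\Delta_w(y')\ge y'/\theta>\Delta_w(y)$. Otherwise the supremum in (3.4) is attained at some $t$. Since $d^-(t,\cdot)$ is strictly increasing and $w$ is nondecreasing on $(0,1/2]$, it remains to find $s<t$ with $d(s,y')>d(t,y)$.

Fix $p=t+u(t,y)$. For $s\le t$ put $g(s)=\{2k(p,s)v(s)\}^{1/2}$. Jensen's inequality in (3.1) gives

$$(p-s)^2\le g^2(s)+\tfrac23k(p,s)(p-s)(1-2s),$$

and therefore $p-s-g(s)\le\frac23k(p,s)(1-2s)$. Consequently, for $s<t$,

$$g(s)\{1+g'(s)\}=g(s)-(p-s)+k(p,s)(1-2s)>0.$$

Choose $s<t$ with $k(p,s)=y'$. Then $d(s,y')=p-s-g(s)>p-t-g(t)\ge d(t,y)$, as required.

Finally, (3.2) with $e^\beta=t^{-1/2}$ yields $u(t,y)\le2(y+\sqrt t)/\log(1/t)$. So for $y\le1$ and small $b$, the ratio in (3.4) is $O(y+\sqrt b\log(1/b))$ on $(0,b]$. On $[b,1/2]$ it is at most $\sqrt{y/2}/w(b)$, by Pinsker's inequality. Thus $\Delta_w(0+)=0$. □

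Let $Y$ be a random variable with finitely many values and standard deviation $\sigma(Y)$. Define

$$M(Y,y)=\max\{E\rho Y-EY:\ \rho\ge0,\ E\rho=1,\ E\rho\log\rho\le y\}.$$

By the Gibbs variational principle, a maximizer is given as follows. If $P(Y=\max Y)<e^{-y}$, then $\rho=e^{\beta Y}/Ee^{\beta Y}$, where $\beta>0$ is determined by $E\rho\log\rho=y$. Otherwise $\rho$ is the normalized indicator of $\{Y=\max Y\}$; we call this the saturated case.

It is known that $M(Y,y)\sim\sqrt{2y}\,\sigma(Y)$ as $y\to0$; see Lam (2016) for further terms. Bernstein's inequality bounds the difference from above. We need a two-sided bound that is sharp for every $y$ and every weight.

PROPOSITION 3.1. *If $w\in\mathscr W$, $y>0$ and $\Delta_w(y)<\infty$, then*

$$\big|M(Y,y)-\sqrt{2y}\,\sigma(Y)\big|\le\Delta_w(y)\int_{-\infty}^\infty w(P(Y>c))\,dc. \tag{3.5}$$

For an indicator of probability $t$, the left side is $|d(t,y)|$ and the integral is $w(t)$. So the constant cannot be lowered. The proof differentiates along truncations of $Y$ and compares each truncation with a two-valued variable.

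LEMMA 3.2. *Let $V$ have finitely many values, let $A=\{V\ne0\}$, and suppose $t=P(A)\in(0,1)$. Let $\rho$ be the above maximizer for $M(V,y)$ and put $\tau=(EV)^2/EV^2$.*

(a) *If $V\ge0$, there is $s$ with $0<s\le\tau\le t$ and $E\rho1_A-t=\dfrac{1-t}{1-s}\,u(s,y)$.*

(b) *If $V\le0$, there is $s$ with $\tau\le s\le t$ and $t-E\rho1_A=\dfrac{1-t}{1-s}\,u(1-s,y)$.*

PROOF. The Cauchy–Schwarz inequality gives $\tau\le t$. In the saturated case of (a) take $s=P(V=\max V)$. Then $u(s,y)=1-s$, $E\rho1_A=1$ and $\tau\ge EV/\max V\ge s$. In the saturated case of (b) take $s=t$. Then $u(1-t,y)=t$ and $\rho=0$ on $A$.

Otherwise put $L=\beta V$ and $Z=Ee^L$. As $\rho=1/Z$ off $A$,

$$E\rho1_A-t=(1-t)(1-1/Z). \tag{3.6}$$

Let $E^*$ be expectation under the probability measure $(e^L-1)\,dP/(Z-1)$. The function

$$\chi(x)=\frac{x}{e^x-1}=\frac x2\coth\frac x2-\frac x2$$

is positive, decreasing and convex, and $\chi(-x)=x+\chi(x)=xe^x/(e^x-1)$. Define $\ell$ by $\chi(-\ell)=E^*\chi(-L)$. It is nonzero and has the sign that $L$ has on $A$. Put $s=(Z-1)/(e^\ell-1)>0$. Then

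$$s(e^\ell-1)=E(e^L-1),\qquad s\ell e^\ell=ELe^L. \tag{3.7}$$

Integrate the inequality $e^L(L-\ell-1)+e^\ell\ge0$ over $A$. By (3.7) the result is $(t-s)(e^\ell-\ell-1)\ge0$. Hence $s\le t$.

Put $p=se^\ell/Z$. By (3.7), $1-p=(1-s)/Z$ and

$$k(p,s)=Z^{-1}ELe^L-\log Z=y,\qquad p-s=(1-s)(1-1/Z).$$

Together with (3.6), this gives the identities in (a) and (b).

It remains to compare $s$ and $\tau$. Put $\bar\ell=E^*L$. Jensen's inequality gives $\chi(-\bar\ell)\le\chi(-\ell)$, so $\bar\ell\le\ell$. Moreover,

$$\tau=(Z-1)\frac{(E^*\chi(L))^2}{E^*L\chi(L)},\qquad E^*\chi(L)=\chi(-\ell)-\bar\ell,\qquad E^*L\chi(L)\le\bar\ell\,E^*\chi(L),$$

the last because $\chi$ is decreasing. In case (a), $0<\bar\ell\le\ell$ and

$$\tau\ge(Z-1)\Big(\frac{\chi(-\ell)}{\bar\ell}-1\Big)\ge(Z-1)\Big(\frac{\chi(-\ell)}\ell-1\Big)=s.$$

In case (b), $Z<1$ and $|\bar\ell|\ge|\ell|$, so

$$\tau\le(1-Z)\Big(\frac{\chi(-\ell)}{|\bar\ell|}+1\Big)\le(1-Z)\Big(\frac{\chi(-\ell)}{|\ell|}+1\Big)=s.\qquad\square$$

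PROOF OF PROPOSITION 3.1. Conditions 1 and 2 imply that $w(t)/(1-t)$ is nondecreasing on $(0,1)$. Hence, for $s\le t$,

$$\frac{1-t}{1-s}\max\{|d(s,y)|,|d(1-s,y)|\}\le\Delta_w(y)w(t). \tag{3.8}$$

Write $\Gamma(Y)=M(Y,y)-\sqrt{2y}\,\sigma(Y)$. Both terms are Lipschitz in the supremum norm and are unchanged when a constant is added to $Y$.

First take $V_c=(Y-c)_+$ with $\min Y\le c\le\max Y$. Then $\Gamma(V_c)$ equals $\Gamma(Y)$ at the left endpoint and $0$ at the right one. Suppose $c$ is not a value of $Y$, and put $A=\{Y>c\}$, $t=P(A)$. For small $\varepsilon$ of either sign, $V_{c+\varepsilon}=V_c-\varepsilon1_A$. So, if $\rho$ is the maximizer for $V_c$,

$$M(V_{c+\varepsilon},y)\ge M(V_c,y)-\varepsilon(E\rho1_A-t).$$

This identifies the derivative of $M(V_c,y)$ wherever it exists. Also,

$$-\frac d{dc}\sigma(V_c)=\frac{(1-t)EV_c}{\sigma(V_c)}=(1-t)\sqrt{\frac\tau{1-\tau}}.$$

By Lemma 3.2(a) and (3.8), for almost every $c$,

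$$-\frac d{dc}\Gamma(V_c)=\frac{1-t}{1-s}u(s,y)-(1-t)\sqrt{\frac{2y\tau}{1-\tau}}\le\frac{1-t}{1-s}d(s,y)\le\Delta_w(y)w(t).$$

Integration gives the upper bound for $\Gamma(Y)$.

Next take $V_c=-(c-Y)_+$, $A=\{Y<c\}$ and $t=P(A)$. Now $\Gamma(V_c)$ runs from $0$ to $\Gamma(Y)$. The same calculation, with Lemma 3.2(b), gives

$$\frac d{dc}\Gamma(V_c)=\frac{1-t}{1-s}u(1-s,y)-(1-t)\sqrt{\frac{2y\tau}{1-\tau}}\ge\frac{1-t}{1-s}d(1-s,y)\ge-\Delta_w(y)w(t).$$

Integration and Condition 1 give the lower bound. □

## 4. The coupling.

Let $\pi\in\mathbb R^m$ be a probability vector with positive entries. For vectors with coordinate sum $1$ put

$$K(q)=\sum_iq_i\log\frac{q_i}{\pi_i}\quad(q\ge0),\qquad J(g)=\sum_i\frac{(g_i-\pi_i)^2}{2\pi_i}.$$

Let $\mathscr K_y=\{K\le y\}$ and $\mathscr J_y=\{J\le y\}$. We call an increasing family $(\mathscr C_y)_{y>0}$ of compact convex symmetric sets *admissible* if

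$$\mathscr K_y\subset\mathscr J_y+\mathscr C_y\quad\text{and}\quad\mathscr J_y\subset\mathscr K_y+\mathscr C_y\qquad\text{for all }y>0.$$

To treat all weights at once, define

$$D(t,y)=\inf\{\Delta_w(y)w(t):\ w\in\mathscr W,\ \theta>0\}.$$

By Lemma 3.1, $D$ is nondecreasing in $y$, $D(\cdot,y)\in\mathscr W$ and $|d|\le D$. Write $\Delta_1$ for $\Delta_w$ with $w\equiv1$.

LEMMA 4.1. *The following families are admissible.*

(a) *For any $\pi$: $\mathscr C_y=\{e:\sum e_i=0,\ \|e\|_1\le2\Delta_1(y)\}$.*

(b) *For $\pi_i=1/m$: $\mathscr C_y=\{e:\sum e_i=0,\ |e_1+\dots+e_i|\le D(i/m,y)\text{ for }1\le i<m\}$.*

PROOF. Regard $Y\in\mathbb R^m$ as a random variable under $\pi$. The support functions of $\mathscr K_y$ and $\mathscr J_y$ are $EY+M(Y,y)$ and $EY+\sqrt{2y}\,\sigma(Y)$. By the separation theorem, it suffices to show that the support function of $\mathscr C_y$ is at least $|\Gamma(Y)|$. In (a) this function is $\Delta_1(y)(\max Y-\min Y)$, and (3.5) applies.

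In (b) put $w=D(\cdot,y)$, so that $\Delta_w(y)\le1$. The support function is

$$\sum_{i<m}w(i/m)|Y_{i+1}-Y_i|=\int\sum_{t\in\partial A_c}w(t)\,dc.$$

Here $A_c$ is the union of the cells $((i-1)/m,i/m]$ with $Y_i>c$, and $\partial A_c$ is its boundary in $(0,1)$. By (3.5) it is enough to check that $\sum_{t\in\partial A_c}w(t)\ge w(|A_c|)$. This is a familiar one-dimensional isoperimetric inequality [cf. Bobkov and Houdré (1997)], and its proof is short.

By Condition 2, $r\mapsto w(\min(r,1/2))$ is nondecreasing and subadditive on $[0,\infty)$. Composing it with the distance to the nearest integer shows that the $1$-periodic extension of $w$ is even and subadditive. Modulo $1$, the length $|A_c|$ is a signed sum of the points of $\partial A_c$. The inequality follows. □

Let $q_n$ be the vector of relative frequencies in $n$ independent draws from $\pi$. Let $g_n$ be the Gaussian vector with the same mean and covariance. Distances are taken in the norm $\|\cdot\|_1$.

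PROPOSITION 4.1. *Let $(\mathscr C_y)$ be admissible, $0<\varepsilon\le1$ and $R\ge1$. For all sufficiently large $n$ there is a coupling of $q_n$ and $g_n$ such that*

$$P\big(\operatorname{dist}(q_n-g_n,\mathscr C_y)>\varepsilon\big)\le e^{-n(y-\varepsilon)}\qquad\text{for all }0<y\le R.$$

PROOF. The possible values $q$ of $q_n$ are called types. There are at most $(n+1)^m$ of them, and

$$(n+1)^{-m}e^{-nK(q)}\le P(q_n=q)\le e^{-nK(q)}; \tag{4.1}$$

see Dembo and Zeitouni (1998), Section 2.1. Since $2nJ(g_n)$ is $\chi^2_{m-1}$, the exponential Markov inequality for $nJ(g_n)$ with parameter $n/(n+1)$ gives

$$P(J(g_n)\ge y)\le e^R(n+1)^me^{-ny},\qquad y\le R. \tag{4.2}$$

We shall also use

$$\|q-\pi\|_1\le\sqrt{2K(q)},\qquad\|g-\pi\|_1\le\sqrt{2J(g)}. \tag{4.3}$$

Call a type $q$ and a vector $g$ *compatible* if $\operatorname{dist}(q-g,\mathscr C_y)\le\varepsilon$ whenever $\max\{K(q),J(g)\}<y\le R$. This relation is closed. If $q_n$ and $g_n$ are almost surely compatible, the probability in the proposition is at most $P(K(q_n)\ge y)+P(J(g_n)\ge y)$. Then (4.1) and (4.2) finish the proof.

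By Strassen's (1965) theorem, a coupling supported on a closed relation exists if every closed set is at most as probable as the set of points related to it. So let $A$ be a set of types, and let $A'$ be the set of vectors with coordinate sum $1$ that are compatible with no member of $A$. We must show that

$$P(q_n\in A)+P(g_n\in A')\le1. \tag{4.4}$$

We may assume that both sets are nonempty. Put $y_1=\min_AK$ and $y_2=\inf_{A'}J$. No pair in $A\times A'$ is compatible. Hence $K<R$ on $A$ and $J<R$ on $A'$. By (4.3) and $0\in\mathscr C_y$, we also have $\max(y_1,y_2)\ge\varepsilon^2/8$. Put $\eta=\varepsilon/(2\sqrt{2R})$. In what follows, how large $n$ must be depends only on $\pi$, $\varepsilon$ and $R$.

Suppose $y_1\ge\varepsilon^2/8$. Take $q\in A$ with $K(q)=y_1$, and $g^*\in\mathscr J_{y_1}$ with $q-g^*\in\mathscr C_{y_1}$. Put $g'=(1-\eta)g^*+\eta\pi$. Then $\|g'-g^*\|_1\le\varepsilon/2$, so every $g$ within $\varepsilon/2$ of $g'$ is compatible with $q$. Shifting the Gaussian density and using the symmetry of the ball, we get for large $n$

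$$P(g_n\notin A')\ge e^{-nJ(g')}P(\|g_n-\pi\|_1\le\varepsilon/2)\ge\tfrac12e^{-n(1-\eta)y_1}\ge(n+1)^me^{-ny_1}\ge P(q_n\in A).$$

Suppose $y_2\ge\varepsilon^2/8$. Take $g\in A'$ with $y_3=J(g)\le(1+\eta)y_2$, and $q^*\in\mathscr K_{y_3}$ with $q^*-g\in\mathscr C_{y_3}$. Put $q'=(1-\eta)q^*+\eta\pi$. By convexity, $K(q')\le(1-\eta^2)y_2$. Choose a type $q$ within $m/n$ of $q'$. For large $n$ we have $\|q-q^*\|_1\le\varepsilon$, so $q$ is compatible with $g$, and hence $q\notin A$. Since $K$ is uniformly continuous on the simplex, also $K(q)\le(1-\eta^2/2)y_2$. Thus, by (4.1) and (4.2), for large $n$

$$P(q_n\notin A)\ge(n+1)^{-m}e^{-n(1-\eta^2/2)y_2}\ge P(J(g_n)\ge y_2)\ge P(g_n\in A').$$

This proves (4.4) in both cases. □

To pass to processes we use a standard Gaussian bound [Marcus and Shepp (1972), Borell (1975)]. If a centered separable Gaussian process $\zeta$ has bounded paths and variances at most $\sigma^2$, then

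$$\limsup_{n\to\infty}n^{-1}\log P(\sup|\zeta|>\varepsilon\sqrt n)\le-\frac{\varepsilon^2}{2\sigma^2}. \tag{4.5}$$

THEOREM 4.1. *There is a sequence of couplings such that, for all $y>0$ and $\varepsilon>0$,*

$$\limsup_{n\to\infty}n^{-1}\log P\Big(\sup_{0<t<1}\big\{n^{-1/2}|\alpha_n(t)-B_n(t)|-D(t,y)\big\}>\varepsilon\Big)\le-y.$$

PROOF. Fix an integer $j\ge1$ and put $\varepsilon_j=1/j$. Divide $(0,1]$ into $m\ge j$ equal cells. Let $q_n$ and $g_n$ be the vectors of increments of $F_n(t)$ and $t+B_n(t)/\sqrt n$ over these cells.

The oscillation of $\alpha_n/\sqrt n$ on a cell is at most $\max(\max_iq_{n,i},1/m)$, and

$$P\big(\max_iq_{n,i}>\varepsilon_j\big)\le m\{e/(m\varepsilon_j)\}^{n\varepsilon_j}.$$

The increments of $B_n$ within a cell have variance at most $1/m$, so (4.5) applies to them. We can therefore fix $m$ so that, for large $n$, both $\alpha_n/\sqrt n$ and $B_n/\sqrt n$ oscillate by at most $\varepsilon_j$ on every cell, except with probability at most $2e^{-nj}$.

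Couple $q_n$ and $g_n$ by Proposition 4.1 and Lemma 4.1(b), with $\varepsilon=\varepsilon_j$ and $R=j$. Then draw the sample and the bridge from their conditional laws given $q_n$ and $g_n$, respectively. Compare a point $t\le1/2$ with the grid point $t'$ on its left, and a point $t>1/2$ with the grid point $t'$ on its right. In both cases $D(t',y)\le D(t,y)$. Hence there is $n_j$ such that, for $n\ge n_j$ and all $y\le j$,

$$P\Big(\sup_t\big\{n^{-1/2}|\alpha_n(t)-B_n(t)|-D(t,y)\big\}>3/j\Big)\le e^{-n(y-2/j)}.$$

Take $n_1<n_2<\cdots$ and use the $j$th coupling for $n_j\le n<n_{j+1}$. □

Near the endpoints no coupling is needed.

LEMMA 4.2. *If $w\in\mathscr W$, $\theta>0$ and $z>0$, then for every sequence of couplings*

$$\lim_{b\to0}\limsup_{n\to\infty}n^{-1}\log P\Big(\sup_{0<t\le b}\frac{|\alpha_n(t)-B_n(t)|}{w(t)}>z\sqrt n\Big)\le-\theta z.$$

PROOF. Fix $0<\theta'<\theta$, $0<z'<z$ and $0<\lambda<1$. For small $b$ we have $1/w(t)\le\log(1/t)/\theta'$ and $t/w(t)\le(z-z')/2$ on $(0,b]$. The event in question then implies

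$$\sup_{t\le b}|B_n(t)|\log(1/t)>\theta'(z-z')\sqrt n/2\qquad\text{or}\qquad\sup_{t\le b}F_n(t)\log(1/t)>\theta'z'.$$

By (4.5), the rate of the first event tends to infinity as $b\to0$. For the second, note that for $t\le b$,

$$nF_n(t)\log(1/t)\le\sum_i\log(1/U_i)1\{U_i\le b\}.$$

By Markov's inequality, its probability is at most $\exp\{-n\lambda\theta'z'+nb^{1-\lambda}/(1-\lambda)\}$. Let $b\to0$, and then $\lambda\to1$, $\theta'\to\theta$ and $z'\to z$. □

## 5. Proofs of the results of Section 2.

PROOF OF THEOREM 2.1. (i) Suppose $\Delta_w(y)>z$. Choose $t$ with $|d(t,y)|>c=zw(t)$. Put $\xi=F_n(t)-t$ and $\zeta=B_n(t)/\sqrt n$, and abbreviate $u=u(t,y)$, $\gamma=\gamma(t,y)$.

If $u>\gamma+c$, choose $r$ with $\gamma<r<u-c$. Then

$$P(\xi-\zeta>c)\ge P(\xi>r+c)-P(\zeta>r).$$

If $\gamma>u+c$, choose $r$ with $u<r<\gamma-c$. Then

$$P(\zeta-\xi>c)\ge P(\zeta>r+c)-P(\xi>r).$$

In each case, by Cramér's theorem, the first probability on the right decays at a rate strictly smaller than $y$, while the second is at most $e^{-ny}$. So $P(|\xi-\zeta|>c)\ge e^{-ny}$ for large $n$. Taking the infimum over $y$ gives (i).

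(iii) This is immediate from Lemma 3.1.

(ii) Use the couplings of Theorem 4.1. By (i) and (iii), only the upper bound for $\theta>0$ remains. Let $0<y<\kappa_w(z)$. By Lemma 3.1, $y/\theta\le\Delta_w(y)<z$. By Lemma 4.2 and symmetry, there is $b\in(0,1/2)$ such that the intervals $(0,b]$ and $[1-b,1)$ contribute at most $e^{-ny}$ for large $n$. On $[b,1-b]$ we have

$$D(t,y)+\varepsilon\le zw(t),\qquad\text{where }\varepsilon=(z-\Delta_w(y))w(b)>0.$$

Theorem 4.1 now shows that the upper limit is at most $-y$. Let $y\uparrow\kappa_w(z)$. □

Theorem 2.2 rests on the following estimates.

LEMMA 5.1. *Let $z>0$, $y=2z(1+z)$, $t_z=z/(1+2z)$ and $0<t\le1/2$. Then*

$$d^-(t,y)\le z,\qquad d(t,y)\le\min(y/3,z).$$

*Moreover, $d^-(t,y)=\gamma(t,y)-t$ for $t\le t_z$, and $d^-(t_z,y)=z$.*

PROOF. For $t\le t_z$ we have $k(0,t)\le t/(1-t)\le y$. Hence $u(1-t,y)=t$, and the last two assertions follow by direct calculation.

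Write $\gamma=\gamma(t,y)$ and $r=\gamma-z$. By the arithmetic–geometric mean inequality, $\gamma\le t(1+z)+z(1-t)$, so $r\le t$. To prove $d^-\le z$ we may assume $r>0$, and we must show $k(t-r,t)\le y$. With $\varphi(x)=x\log x-x+1$,

$$k(t-r,t)=t\varphi\Big(1-\frac rt\Big)+(1-t)\varphi\Big(1+\frac r{1-t}\Big),\qquad y=\frac{\gamma^2}{2t}+\frac{\gamma^2}{2(1-t)}.$$

As $\varphi(1+x)\le x^2/2$ for $x\ge0$, it suffices to prove $\varphi(1-r/t)\le\gamma^2/(2t^2)$. This is clear if $\gamma^2\ge2t^2$, since $\varphi\le1$ on $[0,1]$. Otherwise $z(1-t)<t$. Then $\gamma^2/(4t)=z(1+z)(1-t)<z$, and so $1-r/t\ge(1-\gamma/(2t))^2$. It remains to use that $\varphi$ decreases on $[0,1]$ and that $\varphi(x^2)\le2(1-x)^2$ for $0<x\le1$. The latter holds because $\{2(1-x)^2-\varphi(x^2)\}/x^2$ vanishes at $1$ and has derivative $-2(1-x)^2/x^3$.

Next insert Bernstein's bound

$$\log(1-t+te^\beta)\le t\beta+\frac{v(t)\beta^2}{2(1-\beta/3)},\qquad0<\beta<3,$$

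in (3.2). Optimizing over $\beta$ gives $d\le y/3$. This implies $d\le z$ for $z\le1/2$, and $d\le z$ is trivial for $z\ge1$.

Let $1/2<z<1$. If $t\ge1/4$, then $\gamma\ge3/4\ge u(t,y)$. If $t<1/4$, take $\beta=2(1+z)\in(3,4)$ in (3.2) and use $\log(1+x)\le\sqrt x$. This gives

$$u(t,y)\le z+\sqrt{te^\beta}/\beta.$$

Now $\gamma^2\ge\frac34\beta(\beta-2)t$. Also $e^\beta\le\frac34\beta^3(\beta-2)$ on $[3,4]$, since this holds at both endpoints and the logarithm of the right side is concave. So $u(t,y)\le z+\gamma$. □

PROOF OF THEOREM 2.2. Part (i) follows from Lemma 5.1 and (3.4). The lemma, the bound $d^-\ge\gamma-t$ and the monotonicity of $w$ also give

$$\sup_{t\le1/2}\frac{d^-(t,y)}{w(t)}=\sup_{t\le1/2}\frac{\gamma(t,y)-t}{w(t)}. \tag{5.1}$$

Let $w=w_{\rm GS}$, fix $0<\varepsilon<1/2$ and let $y\to0$. For $y^{1+\varepsilon}\le t\le1/2$ we have

$$1/w(t)\le(1+\varepsilon)\log(1/y)+\log2,\qquad d^-\le y/2,\qquad d\le y/3.$$

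For $t<y^{1+\varepsilon}$ we have $d^-/w\le\gamma/w=o(y)$. In this range, (3.2) with $e^\beta=y/t$ gives $d\le2y/\log(y/t)$, so $d/w=O(y)$. At the point $t_z$ of Lemma 5.1, $d^-/w\sim\frac y2\log(1/y)$.

Hence $\Delta_w(y)$ equals (5.1) for all small $y$. Since $\varepsilon$ is arbitrary, $\Delta_w(y)\sim\frac y2\log(1/y)$. Inversion gives (2.2) and the asymptotics as $z\to0$.

Now let $y\to\infty$. Then $d^-/w\le\gamma/w=O(\sqrt y)$. For $1/y<t\le1/2$ we have $d/w\le\log(2y)$. For $t\le1/y$, (3.3) gives $d/w\le y+\log2+o(1)$.

Conversely, choose $t<1/2$ with $v(t)=e^{-2y}/4$. Then $k(1/2,t)=y$, so

$$\frac{d(t,y)}{w(t)}=\big(\tfrac12-t-\gamma(t,y)\big)(2y+2\log2)=y+\log2-o(1).$$

Thus $\Delta_w(y)=y+\log2+o(1)$, and inversion completes the proof. □

PROOF OF PROPOSITION 2.1. The dyadic construction uses independent standard normal variables $\xi_I$, indexed by dyadic intervals. The value of $B_n$ at the midpoint of $I$ exceeds the average of its endpoint values by $|I|^{1/2}\xi_I/2$. If $I$ contains $N$ observations, the number in its left half is the $\operatorname{Bin}(N,1/2)$ quantile transform of $\xi_I$. Since $P(\xi_I\ge2\sqrt n)<2^{-n}$, all of them go left when $\xi_I\ge2\sqrt n$, and all go right when $\xi_I\le-2\sqrt n$.

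Let $z\ge1$ and $I_i=(1/2,1/2+2^{-i}]$. The event

$$\xi_{(0,1]}\le-2z\sqrt n,\qquad2\sqrt n\le\xi_{I_i}\le3\sqrt n\quad(1\le i<j)$$

has probability $\exp\{-n(2z^2+2j-2)+o(n)\}$. On this event the whole sample lies in $I_j$. At $t=1/2+2^{-j}$ we therefore have $\alpha_n(t)/\sqrt n=1/2-2^{-j}$, while

$$B_n(t)/\sqrt n\le-z(1-2^{1-j})+3\sum_{1\le i<j}2^{i/2-j}\le-z+z2^{1-j}+8\cdot2^{-j/2}.$$

The difference exceeds $z$ for a suitable $j=O(\log z)$. □

PROOF OF COROLLARY 2.1. Use the couplings of Theorem 2.1(ii). If $z>\Delta_w(y)$, then $\kappa_w(z)\ge y$. For (2.3), choose such a $z$ with $x-z>\sqrt{2y/a}$, and apply (1.2) and (1.3). For (2.4), choose it with $x+z<\sqrt{2y/a}$, and use

$$P(T(\alpha_n)\ge x\sqrt n)\ge P(T(B)\ge(x+z)\sqrt n)-P(\|\alpha_n-B_n\|_w>z\sqrt n).$$

The first term on the right has rate $a(x+z)^2/2<y$, so it dominates the second.

For optimality, let $0\le\Delta'<\Delta_w(y)$ and choose $t$ with $|d(t,y)|>\Delta'w(t)$. The functional $T(f)=f(t)/w(t)$ has $a=w^2(t)/v(t)$, so $\sqrt{2y/a}=\gamma(t,y)/w(t)$. By Cramér's theorem, the rate of $P(T(\alpha_n)\ge x\sqrt n)$ is less than $y$ for $x<u(t,y)/w(t)$ and greater than $y$ for $x>u(t,y)/w(t)$. So one of the two implications fails with $\Delta'$ in place of $\Delta_w(y)$. □

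PROOF OF THEOREM 2.3. Fix $j\ge1$ and $\sigma>0$. A Donsker class is totally bounded in the standard deviation seminorm. Hence there is a finite partition into cells of positive probabilities $\pi_i$ such that the conditional expectations $\bar f$ satisfy $\mu(f-\bar f)^2\le\sigma^2$ for all $f\in\mathscr F$.

The functions $f-\bar f$ are centered and bounded by $1$ in absolute value. For such a countable class, put $S_n=\sqrt n\sup_f|\nu_n(f-\bar f)|$. Bousquet's (2002) inequality states that

$$P(S_n\ge ES_n+r)\le\exp\{-V\varphi(1+r/V)\},\qquad V=n\sigma^2+2ES_n,$$

with $\varphi$ as in the proof of Lemma 5.1. The Donsker property gives $ES_n=o(n)$. Hence the rate of $P(S_n>n/j)$ tends to infinity as $\sigma\to0$. By (4.5), the same holds for $P(\sup_f|G_n(f-\bar f)|>\sqrt n/j)$. Fix $\sigma$ so that both rates exceed $j$.

Couple the cell frequencies $q_n$ with their Gaussian counterpart $g_n$ by Proposition 4.1 and Lemma 4.1(a), with $\varepsilon=1/j$ and $R=j$. Complete the sample and the bridge by their conditional laws. Since $0\le\bar f\le1$,

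$$n^{-1/2}|\nu_n\bar f-G_n\bar f|\le\tfrac12\|q_n-g_n\|_1.$$

Thus, for large $n$ and all $y\le j$,

$$P\Big(n^{-1/2}\sup_f|\nu_nf-G_nf|>\Delta_1(y)+3/j\Big)\le e^{-n(y-2/j)}.$$

Diagonalizing as in Theorem 4.1 and using Theorem 2.2(i) gives the upper bound.

For the lower bound let $y>2z(1+z)$. The set $\{t:|d(t,y)|>z\}$ is open and nonempty, so it contains $\mu(A)$ for some $1_A\in\mathscr F$. The proof of Theorem 2.1(i) applies to the binomial variable $n\mu_n(A)$ and the normal variable $G_n1_A$. □
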